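# On regularized polynomial functional regression with lower order effective dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the finite sample bound of Holzleitner and Pereverzyev for regularized polynomial functional regression of order $p$. That bound is governed by the effective dimension of the whole model. We show that it is the case $k=p$ of a family of bounds for the same estimator, in which only the effective dimension of the model of order $k\le p$ appears. In particular, the slope function is recovered at the rate of linear functional regression, whatever the order $p$. Under Bernstein noise the same is true of the entire regression functional, uniformly on a ball. We also compute the resulting rates under moment conditions on the scores of the predictor and prove that they are minimax optimal, logarithmic factors included.

## 1. Introduction

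Curves, spectra and images serve as explanatory variables in many fields, and regressing a scalar response on them is an ill-posed problem. The linear model is well understood, both through functional principal components [8] and through reproducing kernels [22]. Quadratic and higher order terms were proposed in [21].

A general theory of regularized polynomial functional regression (PFR) is due to Holzleitner and Pereverzyev [9]. For a model of order $p$, a sample of size $N$ and an operator monotone index function $\varphi$, their main theorem states that

$$\|u^+-u_\lambda^N\|\lesssim \varphi(\lambda)+\sqrt{\frac{\mathcal N_p(\lambda)}{N\lambda}}\qquad\text{if } N\lambda\ge \mathcal N_p(\lambda), \tag{1}$$

together with a corresponding bound on the excess risk. Here $\mathcal N_p$ is the effective dimension [3] of the full model. Several regularization parameters were subsequently considered in [5]. The strongest results of type (1) known to us are those of Gupta and Sivananthan [6, 7]. They allow arbitrary index functions and functional responses, and they prove matching lower bounds when the eigenvalues of the full model follow a power law. See also [13] for least squares over general Hilbert spaces.

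These works treat PFR as linear regression in a larger Hilbert space. As a result, every feature of the target, even the slope, is charged the full dimension $\mathcal N_p$. This quantity depends on all moments of the predictor up to order $2p$, and it can exceed $\mathcal N_1$ by a power of $1/\lambda$.

Related questions have been studied in other settings. Uniform error bounds for kernel regression rest on embedding or entropy conditions [4, 18, 25]. Injective norms of sums of independent rank one tensors are controlled by the covariance of one factor [1, 24], but regularization destroys the rank one structure. Spectra of polynomial feature maps are known for Gaussian inputs [15, 20].

We use the tensor structure of PFR for an arbitrary bounded predictor. Our contributions are the following:

- We prove (1) with $\mathcal N_k$ in place of $\mathcal N_p$, for every $k\le p$, in a scale of norms that ends at the norm of [9]. The $k$-th norm dominates both the $L^2$-error of the first $k$ coefficient functions and the uniform prediction error. The estimator is unchanged, and no assumption on the distribution is added to those of [9].
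- We replace the capacity condition on the full model by moment conditions on the scores of the predictor. This gives explicit rates in all these norms and for the excess risk.
- We prove matching minimax lower bounds. We also show that the uniform bound fails if the noise has only a finite variance.

Section 2 fixes the setting and proves the main result. Section 3 computes the rates, and Section 4 presents the examples that show their optimality.

## 2. Setting and main result

### 2.1. Setting and assumptions

Let $L_1^2=L^2(\mathbb I)$, let $L_l^2$ be its $l$-th tensor power, and put $L_0^2=\mathbb R$ and $\mathbb L^2=\bigoplus_{l=0}^pL_l^2$. We write $\Pi_k$ for the orthogonal projection onto $\bigoplus_{l\le k}L_l^2$. Norms without a subscript are Hilbert or operator norms, and $ww^*$ is the operator $\langle w,\cdot\rangle w$.

**Assumption 1.** The predictor $X\in L^2_1$ satisfies $\|X\|\le\kappa$.

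Put $\mathcal X=(1,X,\dots,X^{\otimes p})$, so that $\|\mathcal X\|\le\tilde\kappa:=\sum_{l=0}^p\kappa^l$. The operator $T=\mathbb E\,\mathcal X\mathcal X^*$ is the one denoted by $\mathbb A^*\mathbb A$ in [9].

**Assumption 2.** We have $Y=\langle u^+,\mathcal X\rangle+\varepsilon$ with $u^+\in\mathbb L^2$ and $\mathbb E(\varepsilon\mid X)=0$. The noise satisfies either

$$\mathbb E(\varepsilon^2\mid X)\le\sigma^2, \tag{2}$$

or the stronger condition

$$\mathbb E(|\varepsilon|^n\mid X)\le\tfrac12 n!\,\sigma^2M^{n-2},\qquad n=2,3,\dots \tag{3}$$

The risk $\mathcal E(u)=\mathbb E(Y-\langle u,\mathcal X\rangle)^2$ then obeys $\mathcal E(u)-\mathcal E(u^+)=\|T^{1/2}(u-u^+)\|^2$.

**Definition 1.** Borel functions $g_\lambda$ on $[0,\tilde\kappa^2]$ form a *regularization scheme of qualification $q$* if, with $r_\lambda(t)=1-tg_\lambda(t)$,

$$|g_\lambda(t)|\le\frac{\gamma}{t+\lambda},\qquad |r_\lambda(t)|\le\gamma\Big(\frac{\lambda}{t+\lambda}\Big)^q. \tag{4}$$

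Up to constants, these are the conditions of [9, Definition 2]. Given independent copies $(X_i,Y_i)$, $i\le N$, the estimator is

$$u_\lambda^N=g_\lambda(T_N)\frac1N\sum_{i=1}^NY_i\mathcal X_i,\qquad T_N=\frac1N\sum_{i=1}^N\mathcal X_i\mathcal X_i^*.$$

**Assumption 3.** We have $u^+=\varphi(T)v$, where $\|v\|\le R$ and $\varphi:[0,\tilde\kappa^2]\to[0,\infty)$ is non-decreasing.

We say that $\varphi$ is *covered by* $\nu\ge0$ if $\varphi(t)\le c_\varphi(t/s)^\nu\varphi(s)$ for $0<s\le t\le\tilde\kappa^2$. Operator monotone index functions are covered by $1$, see [9, Lemma 8].

Errors will be measured with the partition norms used by Latała [11].

**Definition 2.** For $w\in L_l^2$ and a partition $\pi$ of $\{1,\dots,l\}$ let

$$\|w\|_\pi=\sup\Big\{\Big\langle w,\bigotimes_{B\in\pi}h_B\Big\rangle:\ h_B\in L^2_{|B|},\ \|h_B\|\le1\Big\},$$

where $h_B$ is a function of the variables indexed by $B$. Let $\|w\|_{(k)}$ be the maximum of $\|w\|_\pi$ over all partitions whose blocks have at most $k$ elements. For $u\in\mathbb L^2$ put

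$$\|u\|_{(k)}^2=u_0^2+\sum_{l=1}^p\|u_l\|_{(k)}^2,\qquad \|u\|_\infty=\sup_{\|x\|\le\kappa}\Big|\sum_{l=0}^p\langle u_l,x^{\otimes l}\rangle\Big|.$$

Directly from the definition,

$$\tilde\kappa^{-1}\|u\|_\infty\le\|u\|_{(1)}\le\dots\le\|u\|_{(p)}=\|u\|,\qquad \|\Pi_ku\|\le\|u\|_{(k)}. \tag{5}$$

From now on we fix $1\le k\le p$, $0<\lambda\le\tilde\kappa^2$ and $0<\delta<1$. In this section, $C$ denotes constants depending only on $p,\kappa,\sigma,M,\gamma,q,R,c_\varphi$ and $\varphi(\tilde\kappa^2)$.

### 2.2. Effective dimensions and auxiliary estimates

**Definition 3.** For a trace class operator $S\succeq0$ let $\mathcal N(S,t)=\operatorname{Tr}(S(S+t)^{-1})$. We abbreviate

$$\mathcal N_k(t)=\mathcal N(\Pi_kT\Pi_k,t),\qquad \widehat{\mathcal N}_k(t)=\mathcal N(\Pi_kT_N\Pi_k,t).$$

Thus $\mathcal N_k$ is the effective dimension of PFR of order $k$ with the same predictor. It does not depend on $p$.

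The function $\mathcal N(S,t)$ is non-increasing in $t$, while $t\mathcal N(S,t)$ is non-decreasing. By the min-max principle, compressing $S$ to a subspace does not increase $\mathcal N(S,t)$. Hence $(1+\tilde\kappa^2)^{-1}\le\mathcal N_1(\lambda)\le\dots\le\mathcal N_p(\lambda)$. The spectral theorem also gives

$$\operatorname{rank}P+t^{-1}\operatorname{Tr}((I-P)S)\le2\mathcal N(S,t)\quad\text{for }P=\mathbf 1_{(t,\infty)}(S), \tag{6}$$

$$\operatorname{Tr}(PS(S+t)^{-1})\le\min\{\operatorname{rank}P,\ t^{-1}\operatorname{Tr}(PS)\}\quad\text{for every orthogonal projection }P, \tag{7}$$

$$\langle S(S+t)^{-1}h,h\rangle=\min_w\big\{\|h-w\|^2+t^{-1}\langle Sw,w\rangle\big\}. \tag{8}$$

The following quantities will be used throughout:

$$\ell_\delta=\log\frac e\delta,\qquad \ell=\log\frac{eN}\delta,\qquad y=\ell_\delta+\log(1+\mathcal N_p(\lambda)),\qquad \Upsilon=1+\frac y{N\lambda}.$$

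**Lemma 1.** We have $\mathcal N_p(\lambda)\le C(1+\mathcal N_1(\lambda))^p$. In particular, $y\le C(\mathcal N_1(\lambda)+\ell_\delta)$.

**Lemma 2.** There is $C_0=C_0(\tilde\kappa)$ with the following property. Let $\mu=\max\{\lambda,C_0y/N\}$ and $\Delta=\frac12\sqrt{C_0y/(N\mu)}\le\frac12$. With probability at least $1-2\delta$,

$$\widehat{\mathcal N}_k(\lambda)\le4\mathcal N_k(\lambda)+\frac{\tilde\kappa^2\ell_\delta}{N\lambda}, \tag{9}$$

$$(1-\Delta)(T+\mu)\preceq T_N+\mu\preceq(1+\Delta)(T+\mu). \tag{10}$$

The tensor structure enters through the next two lemmas, which hold for every sample. Put

$$F=T_N(T_N+\lambda)^{-1},\qquad \Gamma_j=\frac1N\sum_{i=1}^NX_i^{\otimes j}(X_i^{\otimes j})^*,\qquad F_j=\Gamma_j(\Gamma_j+\lambda)^{-1}.$$

For $j\le k$ the operator $\Gamma_j$ is a compression of $\Pi_kT_N\Pi_k$, so $\mathcal N(\Gamma_j,t)\le\widehat{\mathcal N}_k(t)$. For $B\subset\{1,\dots,l\}$, we write $h\otimes_Bz\in L_l^2$ for the product of $h$ in the variables $B$ and $z$ in the remaining ones.

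**Lemma 3.** We have

$$\operatorname{Tr}(\Pi_kF)\le\widehat{\mathcal N}_k(\lambda). \tag{11}$$

Moreover, if $l\le p$, $|B|=j$, $h\in L_j^2$, $z\in L^2_{l-j}$ and $\|z\|\le1$, then

$$\|F^{1/2}(h\otimes_Bz)\|\le\tilde\kappa\,\|F_j^{1/2}h\|. \tag{12}$$

**Lemma 4.** Let $G$ be a centered Gaussian vector in $\mathbb L^2$ with covariance $\preceq F$. If $\pi$ is a partition of $\{1,\dots,l\}$ into blocks of size at most $k$, then

$$\mathbb E\|G_l\|_\pi\le\tilde\kappa\, l^{3/2}\,\widehat{\mathcal N}_k(\lambda)^{1/2}. \tag{13}$$

Consequently, $\mathbb E\|G\|_{(k)}\le C\widehat{\mathcal N}_k(\lambda)^{1/2}$.

For the proofs we need several known inequalities.

**Lemma 5.** Let $\xi_1,\dots,\xi_N$ be independent, and let $c$ denote an absolute constant. The bounds in (i)–(iii) hold with probability at least $1-\delta$.

(i) ([14], [16, Ch. 7].) Let the $\xi_i$ be identically distributed centered self-adjoint Hilbert–Schmidt operators with $\|\xi_i\|\le b$ and $\mathbb E\xi_i^2\preceq V$, where $V\neq0$ is of trace class. With $x=\ell_\delta+\log(\operatorname{Tr}V/\|V\|)$, we have $\|\frac1N\sum\xi_i\|\le c(\sqrt{\|V\|x/N}+bx/N)$.

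(ii) ([23, Thm. 3.3.4].) Let the $\xi_i$ be centered vectors in a Hilbert space with $\sum\mathbb E\|\xi_i\|^n\le\frac12n!\,vb^{n-2}$ for all $n\ge2$. Then $\|\sum\xi_i\|\le c(\sqrt{v\ell_\delta}+b\ell_\delta)$.

(iii) (Talagrand's inequality, in the form of [10].) Let the $\xi_i$ be centered vectors of norm at most $b$ in a finite dimensional normed space. Suppose that $\sum\mathbb Ef(\xi_i)^2\le v$ for all $f$ in the dual unit ball. Then $\|\sum\xi_i\|\le2\mathbb E\|\sum\xi_i\|+c(\sqrt{v\ell_\delta}+b\ell_\delta)$.

(iv) ([16, Thm. 5.1.1].) For positive semidefinite $d\times d$ matrices with $\|\xi_i\|\le b$, we have $\mathbb E\|\sum\xi_i\|\le2\|\sum\mathbb E\xi_i\|+b\log d$.

(v) ([2, Thm. 6.10] and a union bound.) Let $\xi_i\in[-b,b]$, and let $f_1,\dots,f_J$ be convex and $\Lambda$-Lipschitz on $\mathbb R^N$. Then $\mathbb E\max_jf_j(\xi)\le\max_j\mathbb Ef_j(\xi)+cb\Lambda\sqrt{1+\log J}$.

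(vi) (Sudakov–Fernique, [19, Thm. 7.2.11].) If centered Gaussian processes satisfy $\mathbb E(G_s-G_t)^2\le\mathbb E(G'_s-G'_t)^2$ for all $s,t$, then $\mathbb E\sup G_t\le\mathbb E\sup G'_t$.

*Proof of Lemma 1.* Let $P=\mathbf 1_{(\lambda,\infty)}(\mathbb EXX^*)$ and $d=\operatorname{rank}P$. By (6), $d+\lambda^{-1}\mathbb E\|(I-P)X\|^2\le2\mathcal N_1(\lambda)$. The projection $\tilde P=\bigoplus_lP^{\otimes l}$ has rank at most $(1+d)^p$, and

$$\|(I-\tilde P)\mathcal X\|^2=\sum_{l=1}^p\big(\|X\|^{2l}-\|PX\|^{2l}\big)\le C\|(I-P)X\|^2.$$

Now apply (7) with $S=T$ to $\tilde P$ and to $I-\tilde P$. ∎

*Proof of Lemma 2.* Let $P=\mathbf 1_{(\lambda,\infty)}(\Pi_kT\Pi_k)$ and $W_i=\|(\Pi_k-P)\mathcal X_i\|^2\in[0,\tilde\kappa^2]$. By (7), $\widehat{\mathcal N}_k(\lambda)\le\operatorname{rank}P+(N\lambda)^{-1}\sum W_i$. Since $\mathbb Ee^{W_i/\tilde\kappa^2}\le e^{2\mathbb EW_i/\tilde\kappa^2}$, Markov's inequality gives $\sum W_i\le2N\mathbb EW_1+\tilde\kappa^2\ell_\delta$ with probability at least $1-\delta$. Together with (6), this proves (9).

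For (10), apply Lemma 5(i) to $\xi_i=(T+\mu)^{-1/2}(\mathcal X_i\mathcal X_i^*-T)(T+\mu)^{-1/2}$, with $b=\tilde\kappa^2/\mu$ and $V=bT(T+\mu)^{-1}$. As $\|T\|\ge1$ and $\mu\mathcal N_p(\mu)\le\tilde\kappa^2$,

$$\operatorname{Tr}V/\|V\|=\mathcal N_p(\mu)(1+\mu/\|T\|)\le\mathcal N_p(\lambda)+\tilde\kappa^2.$$

If $C_0\ge1$, then $y\le N\mu$, and we obtain $\|\frac1N\sum\xi_i\|\le C'\sqrt{y/(N\mu)}$ with $C'=C'(\tilde\kappa)$. Take $C_0=\max\{1,4C'^2\}$. ∎

*Proof of Lemma 3.* For $h$ in the range of $\Pi_k$, restrict the minimum in (8), with $S=T_N$ and $t=\lambda$, to $w$ in that range. The restricted minimum is the quadratic form (8) for $S=\Pi_kT_N\Pi_k$. Summing over an orthonormal basis of the range gives (11).

For $w\in L_j^2$ we have $\langle\mathcal X_i,w\otimes_Bz\rangle=\langle X_i^{\otimes j},w\rangle\langle X_i^{\otimes(l-j)},z\rangle$. The last factor is at most $\tilde\kappa$ in modulus. Inserting $w\otimes_Bz$ into (8) therefore gives

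$$\|F^{1/2}(h\otimes_Bz)\|^2\le\|h-w\|^2+\tilde\kappa^2\lambda^{-1}\langle\Gamma_jw,w\rangle.$$

Since $\tilde\kappa\ge1$, minimizing over $w$ and using (8) for $\Gamma_j$ proves (12). ∎

*Proof of Lemma 4.* Estimate (12) allows us to adapt the classical comparison argument for the norm of a Gaussian matrix [19, Sec. 7.3]. Let $(h_B)$ and $(h'_B)$ lie in the respective unit balls. Telescoping gives

$$\bigotimes_B h_B-\bigotimes_B h'_B=\sum_B(h_B-h'_B)\otimes_Bz_B,\qquad \|z_B\|\le1.$$

By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big\langle G,\bigotimes_B h_B-\bigotimes_B h'_B\Big\rangle^2\le\tilde\kappa^2l\sum_B\|F_{|B|}^{1/2}(h_B-h'_B)\|^2.$$

The right side is the squared increment of the process $\tilde\kappa\sqrt l\sum_B\langle G'_B,h_B\rangle$, where the $G'_B$ are independent centered Gaussian vectors with covariances $F_{|B|}$. Lemma 5(vi) yields

$$\mathbb E\|G_l\|_\pi\le\tilde\kappa\sqrt l\sum_B\mathbb E\|G'_B\|\le\tilde\kappa\sqrt l\sum_B(\operatorname{Tr}F_{|B|})^{1/2},$$

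and (13) follows. For the last claim, sum over $l$ and $\pi$, and bound $\mathbb E|G_0|$ by means of (11). ∎

### 2.3. The main result and its proof

We split the error into an approximation part and a propagation part:

$$u_\lambda^N-u^+=-r_\lambda(T_N)u^++Z,\qquad Z=\frac1N\sum_{i=1}^N\varepsilon_i\,g_\lambda(T_N)\mathcal X_i.$$

Put $D=I+T/\lambda$ and $D_N=I+T_N/\lambda$.

We begin with the approximation error. The idea of avoiding operator monotonicity by comparing powers of resolvents is taken from [6, 7]. The remainder obtained there is of order $\sqrt{\mathcal N_p(\lambda)/(N\lambda)}$, which is too large for our purpose. We use the relative bound (10) instead; a remainder of this relative type also occurs in [12].

**Lemma 6.** Let $s\in\{0,\frac12\}$, and let $\varphi$ be covered by $q-s\ge0$. If (10) holds, then

$$\|D_N^s\,r_\lambda(T_N)u^+\|\le C\Big(\varphi(\lambda)+\sqrt{\frac y{N\lambda}}\Big).$$

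*Proof.* Put $\nu=q-s$. By (4), the left side is at most $\gamma\|D_N^{-\nu}u^+\|$. We also have $\|u^+\|\le R\varphi(\tilde\kappa^2)$. If $\mu>\lambda$, then $C_0y/(N\lambda)>1$, and the claim follows from $\|D_N^{-\nu}\|\le1$.

Let $\mu=\lambda$. For $0\le\nu'\le1$, inequality (10) and the Löwner–Heinz theorem give

$$(1+\Delta)^{-\nu'}D^{-\nu'}\preceq D_N^{-\nu'}\preceq(1-\Delta)^{-\nu'}D^{-\nu'}.$$

Hence $\|D_N^{-\nu'}-D^{-\nu'}\|\le2\Delta$. Write $\nu=n\nu'$ with $n=\lfloor\nu\rfloor+1$. Telescoping the $n$-th powers of these two contractions gives $\|D_N^{-\nu}-D^{-\nu}\|\le2n\Delta$.

Finally, $(1+t/\lambda)^{-\nu}\varphi(t)\le C\varphi(\lambda)$, by monotonicity for $t\le\lambda$ and by the covering condition for $t>\lambda$. Thus $\|D_N^{-\nu}u^+\|\le CR\varphi(\lambda)+2n\Delta\|u^+\|$. ∎

We turn to the propagation error. In the next two lemmas, probabilities and expectations are conditional on $X_1,\dots,X_N$. By (4),

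$$\mathbb E\,ZZ^*\preceq\frac{\sigma^2}NT_N\,g_\lambda(T_N)^2\preceq\frac{\sigma^2\gamma^2}{N\lambda}F. \tag{14}$$

**Lemma 7.** With probability at least $1-\delta$,

$$\|\Pi_kZ\|^2\le C\,\frac{\widehat{\mathcal N}_k(\lambda)}{\delta N\lambda}\ \text{ under (2)},\qquad \|\Pi_kZ\|^2\le C\,\frac{\ell_\delta}{N\lambda}\Big(\widehat{\mathcal N}_k(\lambda)+\frac{\ell_\delta}{N\lambda}\Big)\ \text{ under (3)}.$$

The same bounds, with $k=p$, hold for $\|D_N^{1/2}Z\|^2$.

*Proof.* The vectors $w_i=\Pi_kg_\lambda(T_N)\mathcal X_i$ satisfy $\|w_i\|\le\gamma\tilde\kappa/\lambda$ and, by (11),

$$\frac1N\sum_i\|w_i\|^2=\operatorname{Tr}\big(\Pi_kT_N\,g_\lambda(T_N)^2\big)\le\frac{\gamma^2}\lambda\widehat{\mathcal N}_k(\lambda).$$

By (4), the same holds with $k=p$ for $w_i=D_N^{1/2}g_\lambda(T_N)\mathcal X_i$. Under (2), apply Markov's inequality to $\|\frac1N\sum\varepsilon_iw_i\|^2$. Under (3), apply Lemma 5(ii) with $v=\sigma^2\gamma^2\widehat{\mathcal N}_k(\lambda)/(N\lambda)$ and $b=M\gamma\tilde\kappa/(N\lambda)$. ∎

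**Lemma 8.** Suppose that (3) holds and $N\lambda\ge\ell^{13}$, or that the noise is conditionally Gaussian. With probability at least $1-2\delta$,

$$\|Z\|_{(k)}\le Ca,\qquad\text{where}\quad a=\sqrt{\frac{\widehat{\mathcal N}_k(\lambda)+\ell_\delta}{N\lambda}}.$$

*Proof.* For Gaussian noise, (14) and Lemma 4 give $\mathbb E\|Z\|_{(k)}\le Ca$. The norm $\|\cdot\|_{(k)}$ is $1$-Lipschitz and $F\preceq I$, so Gaussian concentration proves the claim.

Under (3), a direct reduction to the Gaussian case would lose a logarithm. To avoid this we introduce the two scales

$$\eta=\ell^3/N,\qquad \tau=\ell^2\eta\le\lambda.$$

Note that $\ell^{13/2}/(N\lambda)\le(N\lambda)^{-1/2}\le a$.

*Step 1: reduction to bounded noise and to the mean.* Condition (3) gives $\mathbb Ee^{|\varepsilon_i|/(2M)}\le C$. Hence $\mathbb P(|\varepsilon_i|>L)\le(\delta/N)^2$ for some $L=C\ell$. By the Cauchy–Schwarz inequality, $m_i=\mathbb E\,\varepsilon_i\mathbf 1_{|\varepsilon_i|\le L}$ satisfies $|m_i|\le\sigma/N$.

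With probability at least $1-\delta$, all $|\varepsilon_i|$ are at most $L$. On that event, replacing $\varepsilon_i$ by $\varepsilon_i\mathbf 1_{|\varepsilon_i|\le L}-m_i$ changes $Z$ by at most $C/(N\lambda)\le Ca$ in norm. We may therefore assume that the $\varepsilon_i$ are independent and centered, with variance at most $\sigma^2$ and $|\varepsilon_i|\le C\ell$.

The vector $Z$ lies in the span of the $\mathcal X_i$. Since $\|\cdot\|_{(k)}\le\|\cdot\|$, Lemma 5(iii) applies there with $b=C\ell/(N\lambda)$ and, by (14), with $v=C/(N\lambda)$. It gives $\|Z\|_{(k)}\le2\mathbb E\|Z\|_{(k)}+Ca$ with probability at least $1-\delta$.

It remains to bound the mean. Write $g_\lambda=g^>+g^\le$, where $g^>=g_\lambda\mathbf 1_{(\eta,\infty)}$, and correspondingly $Z=Z^>+Z^\le$.

*Step 2: the spectrum above $\eta$.* Let $\xi_i$ be independent standard Gaussian variables. Symmetrization and Jensen's inequality give

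$$\mathbb E\|Z^>\|_{(k)}\le3\,\mathbb E\Big\|\frac1N\sum_i\xi_i\varepsilon_i\,g^>(T_N)\mathcal X_i\Big\|_{(k)}. \tag{15}$$

Put $\tilde T=\frac1N\sum\varepsilon_i^2\mathcal X_i\mathcal X_i^*$ and $V=\|(T_N+\eta)^{-1/2}\tilde T(T_N+\eta)^{-1/2}\|$. The operator inside this norm is a sum of independent positive operators on a space of dimension at most $N$. Each summand has norm at most $C\ell^2/(N\eta)=C/\ell$, and the mean of the sum is $\preceq\sigma^2I$. By Lemma 5(iv), $\mathbb EV\le C$.

Given the $\varepsilon_i$, the vector on the right of (15) is Gaussian with covariance

$$\frac1Ng^>(T_N)\,\tilde T\,g^>(T_N)\preceq\frac VN(T_N+\eta)\,g^>(T_N)^2\preceq\frac{2\gamma^2V}{N\lambda}F.$$

The last step uses $t+\eta\le2t$ wherever $g^>(t)\neq0$. Lemma 4 now gives $\mathbb E\|Z^>\|_{(k)}\le Ca\,\mathbb E\sqrt V\le Ca$.

*Step 3: the spectrum below $\eta$.* Estimate (14) also holds for $Z^\le$, so $\mathbb E|Z_0^\le|\le Ca$. Fix $l\geq1$ and a partition $\pi$ of $\{1,\dots,l\}$ into blocks of size at most $k$. For $B\in\pi$ put $P_B=\mathbf 1_{(\tau,\infty)}(\Gamma_{|B|})$. By (6) and the monotonicity of $t\widehat{\mathcal N}_k(t)$,

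$$\operatorname{rank}P_B\le d:=2\widehat{\mathcal N}_k(\tau),\qquad \tau d\le2\lambda\widehat{\mathcal N}_k(\lambda). \tag{16}$$

Decompose each $h_B$ as $P_Bh_B+(I-P_B)h_B$. This bounds $\|Z_l^\le\|_\pi$ by a sum of at most $2^l$ suprema. In each of them, every $h_B$ runs through the unit ball of either the range or the kernel of $P_B$. We show that each supremum has mean at most $Ca$.

*(a) At least two of the $h_B$ lie in kernels.* Define $\mathbb A_Nu=N^{-1/2}(\langle\mathcal X_i,u\rangle)_{i\le N}$, so that $T_N=\mathbb A_N^*\mathbb A_N$. Since $g^\le(\mathbb A_N^*\mathbb A_N)\mathbb A_N^*=\mathbb A_N^*g^\le(\mathbb A_N\mathbb A_N^*)$,

$$Z^\le=\frac1N\sum_i\alpha_i\mathcal X_i,\qquad \alpha=g^\le(\mathbb A_N\mathbb A_N^*)\,\varepsilon.$$

Each $|\alpha_i|$ is a convex $(\gamma/\lambda)$-Lipschitz function of $\varepsilon$ with mean at most $\sigma\gamma/\lambda$. Lemma 5(v) gives $\mathbb E\max_i|\alpha_i|\le C\ell^{3/2}/\lambda$.

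If $h_B$ lies in the unit ball of the kernel, then $\frac1N\sum_i\langle X_i^{\otimes|B|},h_B\rangle^2\le\tau$. Applying the Cauchy–Schwarz inequality to two such blocks, we get

$$\Big|\frac1N\sum_i\alpha_i\prod_{B\in\pi}\langle X_i^{\otimes|B|},h_B\rangle\Big|\le\tilde\kappa\,\tau\max_i|\alpha_i|.$$

The mean of the supremum is therefore at most $C\ell^{13/2}/(N\lambda)\le Ca$.

*(b) All $h_B$ lie in ranges, except possibly for one block $B_0$.* For each $B\ne B_0$, choose a $\frac12$-net with at most $5^d$ points in the unit ball of the range of $P_B$. Passing to these nets one block at a time bounds the supremum by $2^l\max_zf_z(\varepsilon)$, where

$$f_z(\varepsilon)=\sup_{\|h\|\le1}\langle Z^\le,h\otimes_{B_0}z\rangle$$

and $z$ runs through at most $5^{ld}$ products of net points. For an orthonormal basis $(h_n)$ of $L^2_{|B_0|}$, estimates (14) and (12) give

$$\mathbb Ef_z^2=\sum_n\mathbb E\langle Z^\le,h_n\otimes_{B_0}z\rangle^2\le\frac C{N\lambda}\operatorname{Tr}F_{|B_0|}\le Ca^2.$$

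The linear map $\varepsilon\mapsto Z^\le=N^{-1/2}g^\le(T_N)\mathbb A_N^*\varepsilon$ has norm at most $\Lambda=\gamma\lambda^{-1}\sqrt{\eta/N}$. Hence each $f_z$ is convex and $\Lambda$-Lipschitz, and Lemma 5(v) gives $\mathbb E\max_zf_z\le Ca+C\ell\Lambda\sqrt{1+d}$. By (16) and $\tau\le\lambda$,

$$\ell^2\Lambda^2(1+d)=\frac{\gamma^2\tau(1+d)}{N\lambda^2}\le\frac{\gamma^2\big(1+2\widehat{\mathcal N}_k(\lambda)\big)}{N\lambda}\le Ca^2.$$

Summing over $l$ and $\pi$ yields $\mathbb E\|Z^\le\|_{(k)}\le Ca$, which completes the proof. ∎

We can now state the main result. Put $P(\delta)=1/\delta$ under (2) and $P(\delta)=\ell_\delta$ under (3).

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\varphi$ be covered by $q$. For all $1\le k\le p$ and $0<\lambda\le\tilde\kappa^2$, each of the following bounds holds with probability at least $1-4\delta$.*

*(a) Under either noise condition,*

$$\|\Pi_k(u^+-u_\lambda^N)\|\le C\bigg(\varphi(\lambda)+\sqrt{P(\delta)\,\Upsilon\,\frac{\mathcal N_k(\lambda)}{N\lambda}}\bigg). \tag{17}$$

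*(b) Suppose that (3) holds and $N\lambda\ge\log^{13}(eN/\delta)$, or that the noise is conditionally Gaussian and $N\lambda\ge1$. Then*

$$\|u^+-u_\lambda^N\|_{(k)}\le C\bigg(\varphi(\lambda)+\sqrt{\frac{\mathcal N_k(\lambda)+\log(e/\delta)}{N\lambda}}\bigg). \tag{18}$$

*In particular, $\|u^+-u_\lambda^N\|_\infty$ obeys (18) with $k=1$.*

*(c) If $\varphi$ is covered by $q-\frac12\ge0$, then under either noise condition*

$$\mathcal E(u_\lambda^N)-\mathcal E(u^+)\le C\,\Upsilon\Big(\lambda\varphi(\lambda)^2+P(\delta)\,\Upsilon\,\frac{\mathcal N_p(\lambda)}N\Big). \tag{19}$$

*Proof.* We work on the event of Lemma 2, which depends only on the predictors. Recall that $\mathcal N_k(\lambda)\ge(1+\tilde\kappa^2)^{-1}$, and note that $\ell_\delta\le P(\delta)$. By Lemma 1 and (9),

$$y\le C(\mathcal N_k(\lambda)+\ell_\delta)\le CP(\delta)\mathcal N_k(\lambda),\qquad \widehat{\mathcal N}_k(\lambda)+\frac{\ell_\delta}{N\lambda}\le C\Upsilon\mathcal N_k(\lambda).$$

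Part (a) now follows from Lemma 6 with $s=0$ and Lemma 7.

In part (b) we have $N\lambda\ge1$, so (9) gives $\widehat{\mathcal N}_k(\lambda)\le C(\mathcal N_k(\lambda)+\ell_\delta)$. The claim follows from Lemmas 6 and 8 and from (5).

For part (c), inequality (10) gives $T\preceq2(T_N+\mu)\preceq2\mu D_N\preceq C\Upsilon\lambda D_N$. The excess risk is therefore at most $C\Upsilon\lambda\|D_N^{1/2}(u^+-u_\lambda^N)\|^2$. Apply Lemma 6 with $s=\frac12$ and the last claim of Lemma 7. ∎

**Remark 1.** Theorem 1 contains the main theorem of [9]. There $q\ge\frac32$, $\varphi$ is covered by $1$, and $N\lambda\ge\mathcal N_p(\lambda)$, so that $\Upsilon\le C\ell_\delta$. Then (17) with $k=p$ and (19) are the two bounds of [9], with smaller confidence factors:

| | norm, [9] | norm, (17) | risk, [9] | risk, (19) |
|---|---|---|---|---|
| noise (2) | $\ell_\delta/\delta$ | $(\ell_\delta/\delta)^{1/2}$ | $\ell_\delta^4/\delta^2$ | $\ell_\delta^2/\delta$ |
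| noise (3) | $\ell_\delta^2$ | $\ell_\delta$ | $\ell_\delta^6$ | $\ell_\delta^3$ |

For $k=p$ the order in $N$ is the same as in [7, 9], and it cannot be improved in general. The gain in order comes from the cases $k<p$.

**Remark 2.** For $\kappa<1$ and Gaussian noise, even the constant in the uniform bound can be taken independent of $p$. Fix $\varphi$ on $[0,(1-\kappa)^{-2}]$ and let $N\lambda\ge1$. The constants in Lemmas 2 and 6 involve $p$ only through $\tilde\kappa\le(1-\kappa)^{-1}$, and $y\le C\ell$ because $\mathcal N_p(\lambda)\le\tilde\kappa^2N$. Moreover, $\|Z\|_\infty\le|Z_0|+\sum_l\kappa^l\|Z_l\|_{(1)}$ and $\sum_ll^{3/2}\kappa^l<\infty$. Hence (13), (14) and Gaussian concentration give, with probability at least $1-4\delta$ and one constant $C$ for all $p$,

$$\|u^+-u_\lambda^N\|_\infty\le C\bigg(\varphi(\lambda)+\sqrt{\frac{\mathcal N_1(\lambda)+\log(eN/\delta)}{N\lambda}}\bigg).$$

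## 3. Computations for polynomially decaying scores

In [7, 9], rates are derived from a power law imposed on the full model. Here we derive them from a condition on the predictor itself. From now on, constants may also depend on the parameters of this condition.

**Assumption 4.** For an orthonormal basis $(e_j)$ of $L_1^2$, an integer $m\ge1$ and some $0<\theta<1$,

$$\big(\mathbb E\langle X,e_j\rangle^{2m}\big)^{1/m}\le Kj^{-1/\theta},\qquad j\ge1.$$

No independence of the scores is required. For $m=1$ the assumption holds whenever the eigenvalues of $\mathbb EXX^*$ are $O(j^{-1/\theta})$. The case $m=2$ adds a fourth moment condition of the kind used in [8]. Define

$$(\theta_k,\beta_k)=\begin{cases}(\theta,\ k-1),&k\le m,\\[4pt] \Big(\dfrac{k\theta}{m+(k-m)\theta},\ 0\Big),&k>m.\end{cases}$$

The first case reflects the familiar hyperbolic cross count, which also underlies the Gaussian results in [15, 20]. In the second case $\theta_k$ increases strictly with $k$ and tends to $1$.

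**Lemma 9.** Under Assumptions 1 and 4, $\mathcal N_k(\lambda)\le C\lambda^{-\theta_k}\log^{\beta_k}(1/\lambda)$ for $\lambda\le\frac12$.

*Proof.* Put $b=1/\theta-1$, $J_n=\{2^n,\dots,2^{n+1}-1\}$ and $\rho_n=\sum_{j\in J_n}\langle X,e_j\rangle^2$ for $n\geq0$. Minkowski's inequality gives $(\mathbb E\rho_n^m)^{1/m}\le K2^{-bn}$.

For each $1\le l\le k$ we cover $\mathbb N^l$ by boxes $Q$. Applying (7) in the tensor basis gives

$$\mathcal N_k(\lambda)\le1+\sum_{l=1}^k\sum_Q\min\{|Q|,\ t_Q/\lambda\},\qquad t_Q=\mathbb E\sum_{\mathbf j\in Q}\prod_{i=1}^l\langle X,e_{j_i}\rangle^2.$$

For $l\le m$, use the boxes $J_{n_1}\times\dots\times J_{n_l}$. With $s=\sum n_i$ we have $|Q|=2^s$, and Hölder's inequality gives $t_Q\le C2^{-bs}$. These boxes contribute at most

$$C\sum_{s\ge0}(s+1)^{l-1}\min\{2^s,\ 2^{-bs}/\lambda\}\le C\lambda^{-\theta}\log^{l-1}(1/\lambda).$$

For $l>m$, single out the $m$ largest entries of a multi-index. Up to a permutation of positions, the multi-index then lies in a box

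$$J_{n_1}\times\dots\times J_{n_m}\times\{1,\dots,2^{n+1}\}^{l-m},\qquad n=\min_in_i.$$

Write $\sum n_i=mn+s$. Then $|Q|\le C2^{ln+s}$ and $t_Q\le\kappa^{2(l-m)}\mathbb E\prod_{i\le m}\rho_{n_i}\le C2^{-b(mn+s)}$. There are at most $C(s+1)^m$ boxes for given $n$ and $s$. Since $\theta_l=l/(l+bm)$, summing two geometric series gives

$$\sum_{n\ge0}\min\{2^{ln+s},\ 2^{-b(mn+s)}/\lambda\}\le C\,2^{s(1-\theta_l)}(2^{-bs}/\lambda)^{\theta_l}=C\lambda^{-\theta_l}2^{-s(\theta_l/\theta-1)}.$$

As $\theta_l>\theta$, the sum over $s$ converges, and these boxes contribute at most $C\lambda^{-\theta_l}$. In both cases the term $l=k$ dominates. ∎

For $r\ge0$ put

$$\lambda_k=\Big(\frac{\log^{\beta_k}N}N\Big)^{\frac1{2r+1+\theta_k}}.$$

**Corollary 1.** *Let Assumptions 1–4 hold with $\varphi(t)=t^r$ and $q\ge r$. Fix $\delta$ and let $N$ be sufficiently large. Then each of the following holds with probability at least $1-4\delta$:*

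$$\begin{aligned}
\|\Pi_k(u^+-u^N_{\lambda_k})\|&\le C\sqrt{P(\delta)}\,\lambda_k^r,\\
\|u^+-u^N_{\lambda_k}\|_{(k)}&\le C\lambda_k^r&&\text{under (3)},\\
\|u^+-u^N_{\lambda_1}\|_\infty&\le CN^{-\frac r{2r+1+\theta}}&&\text{under (3)},\\
\mathcal E(u^N_{\lambda_p})-\mathcal E(u^+)&\le CP(\delta)\,\lambda_p^{2r+1}&&\text{if }q\ge r+\tfrac12.
\end{aligned}$$

*Proof.* By Lemma 9, $\mathcal N_k(\lambda_k)/(N\lambda_k)\le C\lambda_k^{2r}$. The product $N\lambda_k$ grows at least like a positive power of $N$. For large $N$ we therefore have $\Upsilon\le2$, $N\lambda_k\ge\ell^{13}$ and $\ell_\delta\le\lambda_k^{-\theta_k}$. Now apply Theorem 1. ∎

## 4. Examples and lower bounds

Fix $p,m,\theta,r$ and positive numbers $\kappa,K,R,\sigma$. Let $\mathcal M$ be the class of models that satisfy Assumptions 1–4 with $\varphi(t)=t^r$ and with independent Gaussian noise of variance $\sigma^2$. We first construct predictors for which Lemma 9 is sharp.

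**Lemma 10.** For each $1\le k\le p$ there is a predictor satisfying Assumptions 1 and 4 with the following property. For every small $\lambda$, the operator $T$ has $d\asymp\lambda^{-\theta_k}\log^{\beta_k}(1/\lambda)$ orthonormal eigenvectors with eigenvalues $\asymp\lambda$. Their components in $L_k^2$ are mutually orthogonal and have norm at least $c>0$.

*Proof.* Let $\zeta_j$ be independent symmetric signs, and let $\nu$ be an independent index with $\mathbb P(\nu=n)=w_n$. Consider

$$X=\sum_{j\in I_\nu}a_j\zeta_je_j,$$

with the following choices, where $b$ and $J_n$ are as in the proof of Lemma 9.

- If $k>m$, take $I_n=J_n$, $a_j^2=c_02^{-n}$ for $j\in J_n$, and $w_n=(1-2^{-bm})2^{-bmn}$.
- If $k\le m$, take $w_0=1$, $I_0=\mathbb N$ and $a_j^2=c_0j^{-1/\theta}$.

In both cases $\|X\|^2\le Cc_0$ and $(\mathbb E\langle X,e_j\rangle^{2m})^{1/m}\le c_02^{1/\theta}j^{-1/\theta}$. Hence Assumptions 1 and 4 hold for small $c_0$.

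For $S\subset I_n$ with $|S|=k$, put $\zeta_S=\prod_{j\in S}\zeta_j$ and

$$f_S=\sum_{l=k}^p\ \sum_{\mathbf j}a_{j_1}\cdots a_{j_l}\ e_{j_1}\otimes\dots\otimes e_{j_l}.$$

The inner sum runs over those $\mathbf j\in I_n^l$ whose entries of odd multiplicity are exactly the elements of $S$. Different sets $S$ involve disjoint sets of basis vectors. Comparing coordinates, we find

$$\langle f_S,\mathcal X\rangle=\mathbf 1_{\nu=n}\,\zeta_S\|f_S\|^2,\qquad \mathbb E(\mathbf 1_{\nu=n}\,\zeta_S\,\mathcal X)=w_nf_S.$$

Thus $Tf_S=w_n\|f_S\|^2f_S$.

The component of $f_S$ in $L_k^2$ has squared norm $k!\prod_{j\in S}a_j^2$. The component in $L_l^2$ has squared norm at most $l^k\kappa^{2(l-k)}\prod_{j\in S}a_j^2$, as one sees by choosing a position for each element of $S$. So $\|f_S\|^2\asymp\prod_{j\in S}a_j^2$, and a fixed share of the norm lies in $L_k^2$. It remains to count eigenvalues.

If $k>m$, choose $n$ with $2^{-n(k+bm)}\asymp\lambda$. All $\binom{2^n}k\asymp\lambda^{-\theta_k}$ sets $S\subset J_n$ give eigenvalues $\asymp\lambda$.

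If $k\le m$, choose $s$ with $2^{-s/\theta}\asymp\lambda$. Take the sets $S$ with one element in each of $J_{n_1},\dots,J_{n_k}$, where $n_1>\dots>n_k\ge0$ and $\sum n_i=s$. There are $\asymp s^{k-1}2^s$ of them, and each gives an eigenvalue $\asymp\lambda$. ∎

**Theorem 2.** *There is $c>0$ such that the following holds for all large $N$, all $1\le k\le p$ and every estimator $\hat u$. Each of the events*

$$\|\hat u_k-u_k^+\|\ge c\lambda_k^r,\qquad \|\hat u-u^+\|_\infty\ge cN^{-\frac r{2r+1+\theta}},\qquad \mathcal E(\hat u)-\mathcal E(u^+)\ge c\lambda_p^{2r+1}$$

*has probability at least $\frac12$ under some model in $\mathcal M$. In view of (5), all rates in Corollary 1 are minimax optimal.*

*Proof.* We use the standard testing argument. Let $\lambda=\lambda_k$, and let $\phi_1,\dots,\phi_d$ be the eigenvectors of Lemma 10, so that $d\asymp N\lambda^{2r+1}$. By the Varshamov–Gilbert bound [17, Lemma 2.9], there are $J\ge2^{d/8}$ and vectors $\omega^0=0,\omega^1,\dots,\omega^J$ in $\{0,1\}^d$ with mutual Hamming distances at least $d/8$. Put

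$$u^{(i)}=c_1\lambda^rd^{-1/2}\sum_{j=1}^d\omega^i_j\phi_j.$$

For small $c_1$, all these targets satisfy Assumption 3. The Kullback–Leibler divergence between the laws of the sample under $u^{(i)}$ and $u^{(0)}$ is

$$\frac N{2\sigma^2}\|T^{1/2}u^{(i)}\|^2\le Cc_1^2N\lambda^{2r+1}\le\frac1{16}\log J,$$

again for small $c_1$. For $i\ne i'$, Lemma 10 gives

$$\|u^{(i)}_k-u^{(i')}_k\|\ge c\lambda^r,\qquad \|T^{1/2}(u^{(i)}-u^{(i')})\|^2\ge c\lambda^{2r+1}.$$

Under this divergence bound, Fano's inequality [17, Thm. 2.5] applies to any semi-distance. It shows that, for some $i$, the error of $\hat u$ is at least half the minimal separation with probability at least

$$\frac{\sqrt J}{1+\sqrt J}\Big(\frac78-(8\log J)^{-1/2}\Big).$$

This exceeds $\frac12$ for large $N$. The first claim follows, and the choice $k=p$ gives the third.

For the second claim take $k=1$ and note that $\|u\|_\infty\ge c\|u_1\|$ for all $u\in\mathbb L^2$. Indeed, on the segment $x=t\kappa u_1/\|u_1\|$, $|t|\le1$, the functional defined by $u$ is a polynomial in $t$ of degree at most $p$ with linear coefficient $\kappa\|u_1\|$, and all norms on such polynomials are equivalent. ∎

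**Remark 3.** Let $r>0$. For the predictor of Lemma 10 with $k=p$, the right side of (1) is at least $c\lambda_p^r$ for every $\lambda$. This is the best that the bounds of [7, 9] can give for the slope or for the uniform error, whereas Corollary 1 gives $\lambda_1^r$. The gain is a power of $N$ if $p>m$, and a power of $\log N$ if $1<p\le m$. For example, with $m=1$ and $r=\theta=\frac12$, the rate improves from $N^{-(p+1)/(6p+4)}$ to $N^{-1/5}$.

**Remark 4.** In contrast to (17), the bound (18) is false under (2) alone. Let $p>m$ and $\lambda=\lambda_1$, and take the predictor and the index $n$ from the proof of Lemma 10 with $k=p$. Then $w_n\asymp\lambda^{1-\theta_p}$. Use Tikhonov regularization and $u^+=0$. Let the noise be symmetric and independent of $X$, with $|\varepsilon|=\sigma\sqrt{Nw_n}$ with probability $1/(Nw_n)$, and $\varepsilon=0$ otherwise.

With probability at least $1-e^{-1}$, some observation has $\nu_i=n$ and $\varepsilon_i\ne0$. Take the first such $i$. For large $N$, (10) holds with $\mu=\lambda$ with probability at least $0.95$. On that event, the coefficient of $\varepsilon_i$ in $\langle u_\lambda^N,\mathcal X_i\rangle$ is

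$$\frac1N\langle(T_N+\lambda)^{-1}\mathcal X_i,\mathcal X_i\rangle\ge\frac2{3N}\sum_{S\subset J_n,\,|S|=p}\frac{\|f_S\|^2}{w_n\|f_S\|^2+\lambda}\ge\frac c{N\lambda}.$$

For at least one of the two equally likely signs of $\varepsilon_i$, the remaining terms do not reduce the modulus of this one. Hence, with probability at least $\frac12(1-e^{-1})-0.05>\frac14$,

$$\|u^+-u_\lambda^N\|_\infty\ge\frac{c\sqrt{Nw_n}}{N\lambda}\asymp\sqrt{\frac{\mathcal N_p(\lambda)}{N\lambda}}.$$

This exceeds the right side of (18) with $k=1$ by a power of $N$.
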